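# Learning Curves of Binary Boltzmann Machine Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tempered posterior over Boltzmann machines defines an ensemble of models, whose average may predict better than any of its members. This effect has been computed for spherical spins, where random matrix theory applies. Here we treat binary spins rigorously. We first determine the marginal likelihood of finite-rank data at every training temperature $T$ and regularization $\gamma$. It is given by a min–max formula in which the replicas split into groups with different magnetizations. We then consider $K$ nearly finite-dimensional data points in dimension $N$, with $1\ll K/T\ll N$ and $\gamma>\max(1,T)$. The test cross entropy converges to the value of a maximum-entropy problem in which $T/\gamma$ is the multiplier of one fourth-order moment. As a result, the ensemble can beat every single machine by an extensive margin, even a machine chosen with full knowledge of the data distribution. For one-dimensional data we obtain the optimal temperature in closed form.

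---

***Introduction.*** A Boltzmann machine (BM) assigns to $\sigma\in\{-1,1\}^N$ the probability

$$P_J(\sigma)=\frac{e^{H_J(\sigma)}}{Z(J)},\qquad H_J(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j .\tag{1}$$

Given data $\xi^1,\dots,\xi^K$, the ensemble at training temperature $T$ and regularization $\gamma$ is

$$\rho(dJ)\propto\Big[e^{-\frac{N\gamma}{2}\sum_{i<j}J_{ij}^2}\prod_{k=1}^K P_J(\xi^k)\Big]^{1/T}dJ .\tag{2}$$

Its performance on an independent test point $\xi'$ is measured by the cross entropy of the posterior predictive,

$$\mathrm{CE}=-\frac1N\,\mathbb E\log \mathrm{PP}(\xi'),\qquad \mathrm{PP}(\sigma)=\int P_J(\sigma)\,\rho(dJ).\tag{3}$$

One would like to know when this average predicts better than a single model, by how much, and at which $T$.

Tulinski, Fernandez-de-Cossio-Diaz, Cocco and Monasson [1] observed that the normalization of (2) is a moment of negative order $n=-K/T$ of a spin-glass partition function. They computed it for spherical spins, where random matrices can also be used [2], and asked for the learning curves of binary machines on nearly low-dimensional data. Numerical results for small binary machines appear in [2].

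For Ising spins, the free energy with a finite-rank interaction is known at $n=0$ [3], and moments with $n>0$ are computed in [4,5]. For $n<0$ in a uniform field, the limit exists and is differentiable, and in zero field it reduces to the typical free energy [4,6,7]. The data raise a separate difficulty. A negative moment must suppress all retrieval states at once, so it cannot be computed one magnetization at a time. On the statistical side, it is known that a misspecified Bayes predictive can beat the best single model [8], and that it need not be the best ensemble [9]. In the classical large-sample limit the temperature hardly affects prediction [10].

We answer the question of [1] in two regimes. For $n$ of order one, we compute the marginal likelihood, and hence the learning curve, for all $T$ and $\gamma$. For $1\ll|n|\ll N$ and $\gamma>\max(1,T)$, we obtain an explicit limit for CE and use it to find the optimal ensemble. All proofs are in the Supplemental Material (SM).

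***Model and marginal likelihood.*** Put $\beta^2=T/\gamma$, and let $\rho_0$ be the law of independent couplings $J_{ij}\sim\mathcal N(0,\beta^2/N)$. For data with weights $w_k\ge0$, define

$$Y=\int\prod_kP_J(\xi^k)^{w_k}\,\rho_0(dJ),\qquad \theta=\sum_kw_k,\qquad A=\frac{\beta^2}{N}\sum_kw_k\,\xi^k\xi^{k\top}.\tag{4}$$

Training points have weight $1/T$, so that $\theta=K/T=-n$. The predictive $\mathrm{PP}(\xi')$ is the factor by which $Y$ changes when $\xi'$ is added with weight one.

We say that the data *have limit* $\lambda$ if there are uniformly bounded vectors $x_1,\dots,x_N\in\mathbb R^d$, with $d$ fixed, whose empirical law converges to $\lambda$ and which satisfy $\sum_{i,j}(A_{ij}-x_i\cdot x_j/N)^2\to0$. For finitely many data points one can take $x_i=(\beta\sqrt{w_k}\,\xi_i^k)_k$.

For a nondecreasing $\zeta:[0,1]\to[0,1]$, let $\phi_\zeta(t,y)$ solve the Parisi equation

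$$\partial_t\phi+\tfrac{\beta^2}{2}\big(\partial_y^2\phi+\zeta(t)(\partial_y\phi)^2\big)=0,\qquad\phi(1,y)=\log2\cosh y,$$

and set $U_{q,\zeta}(y)=\phi_\zeta(q,y)-\frac{\beta^2}{2}\int_q^1t\,\zeta(t)\,dt$.

We split the replicas into $M$ groups of weight $\kappa=\theta/M$. Group $a$ has its own magnetization $h_a\in\mathbb R^d$ and its own Parisi function $\zeta_a$. The groups are coupled by a positive semidefinite $M\times M$ matrix $Q$ with $Q_{aa}\le1$. With $z\sim\mathcal N(0,Q)$, let

$$\mathcal P_M(h,Q,\zeta)=\int\lambda(dx)\,\log\mathbb E_z\exp\Big(-\kappa\sum_{a=1}^MU_{Q_{aa},\zeta_a}(h_a\cdot x+\beta z_a)\Big)-\frac{\beta^2\kappa^2}{4}\operatorname{tr}Q^2,\tag{5}$$

$$\Phi_M=\frac1{4\beta^2}\iint(x\cdot x')^2\lambda(dx)\lambda(dx')+\inf_h\Big\{\frac\kappa2\sum_a|h_a|^2+\sup_{Q,\zeta}\mathcal P_M(h,Q,\zeta)\Big\}.\tag{6}$$

**Theorem 1.** *Fix any $\beta,\theta>0$, and suppose that the data have limit $\lambda$. Then $\frac1N\log Y$ converges to a number $\Phi(\lambda,\theta)$, and for every $M\ge1$,*

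$$|\Phi(\lambda,\theta)-\Phi_M|\le\frac{\beta^2\theta^2}{2M}.\tag{7}$$

Replica symmetry may thus be broken in two ways. Inside a group the breaking is hierarchical. Between groups no hierarchy is imposed on $Q$, which recalls the vector breaking of Dotsenko and Mézard [11]. Several groups are really needed: for data spanning two dimensions and large $\theta$, one has $\Phi_1>0$, although $Y\le1$ (SM Sec. B).

The proof builds on Guerra's interpolation [12], the cavity scheme of Aizenman, Sims and Starr [13], and Panchenko's ultrametricity theorem [14]. The usual perturbation that produces ultrametricity would itself be biased by the factor $Z^{-\theta}$. We therefore average it before exponentiating, and add a stronger random field that selects one of the coexisting states.

***Nearly finite-dimensional data.*** Divide the sites into $D$ blocks, with limiting proportions $\alpha_r>0$. We identify $m\in[-1,1]^D$ with the vector of $\mathbb R^N$ equal to $m_r$ on block $r$. Fix a probability law $p$ with compact support in $(-1,1)^D$. Each data point is generated by drawing a profile $m\sim p$, and then independent spins with means $m_i$.

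Up to a fixed change of signs of the spins, this covers mixtures of finitely many noisy prototypes with random noise levels. It also covers noisy bumps on a ring at finite resolution. Write $C=\int mm^\top dp$ for the $D\times D$ matrix of second moments.

At fixed $\beta$ and $\theta$, Theorem 1 gives the learning curve

$$\lim_{N\to\infty}\mathrm{CE}=\mathbb E\big[\Phi(\lambda,\theta)-\Phi(\lambda',\theta+1)\big],\tag{8}$$

where the expectation is over the profiles. For fixed $K$, $\lambda$ is the limiting law of $x_i=(\xi_i^k/\sqrt\gamma)_{k\le K}$. For $K\to\infty$ at any rate, with $T=K/\theta$, one takes $x_i=\beta\sqrt\theta\,C^{1/2}e_r$ on block $r$. In both cases $\lambda'$ is the limiting law of $(x_i,\beta\xi_i')$.

When $\theta$ diverges, the answer becomes explicit. Let $s(y)$ be the entropy of a spin of mean $y$, and put

$$S(m)=\sum_r\alpha_r\,s(m_r),\qquad q(m)=\sum_r\alpha_r\,m_r^2 .$$

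**Theorem 2.** *Fix $T/\gamma\in(0,1)$ and assume $\liminf\gamma>1$. If $N\to\infty$, $K/T\to\infty$ and $K/(TN)\to0$, then $\mathrm{CE}\to\mathcal C(T/\gamma)$, where*

$$\mathcal C(t)=\max_\pi\Big\{\int S\,d\pi+\frac t4\Big(\int q^2\,d\pi-\int q^2\,dp\Big)\Big\}.\tag{9}$$

*The maximum runs over probability laws $\pi$ on $[-1,1]^D$ with $\int mm^\top d\pi=C$.*

The limits are taken jointly. The theorem covers the Bayes posterior $T=1$ for all $\gamma>1$ and $1\ll K\ll N$. It also covers arbitrarily large $K$, including $K\sim N$ and $K\gg N$, if $T$ and $\gamma$ are raised so that $K/N\ll T\ll K$.

The mechanism is as follows. Training fixes the action of $J$ on the profiles, while the transverse couplings keep their prior fluctuations. Averaging over them multiplies the probability of a test point by $\exp[N\beta^2(1-q)^2/4]$. This is the Onsager term of Thouless, Anderson and Palmer (TAP) [15], and here it acts as a four-spin interaction.

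***Optimal ensemble of models.*** Every single machine, however it is chosen, satisfies

$$-\frac1N\mathbb E_{\xi'}\log P_J(\xi')\ge\mathcal C(0)-o(1),\tag{10}$$

uniformly in $J$. No predictor of any kind can go below $\int S\,dp-o(1)$. Both bounds are shown in SM Sec. G.

The function $\mathcal C$ is convex, and $t/4$ is the Lagrange multiplier of the constraint $\int q^2d\pi=\int q^2dp$. Tuning the temperature therefore fits one fourth-order moment of the data, in addition to the second moments fitted by the couplings.

Suppose that $q$ has larger variance under $p$ than under every maximizer of (9) at $t=0$. Then $\mathcal C'(0^+)<0$. For small $T/\gamma>0$, the ensemble then beats every single machine by an amount proportional to $N$ in log-likelihood.

***One-dimensional case.*** Let $D=1$, so that the data are copies of one pattern with random noise levels. Put $u=m^2$, and suppose that $u$ is not constant under $p$. Define $\bar u=\int u\,dp$, $u_*=\int u^2dp/\bar u$, and

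$$b(u)=-\frac{2}{u^2}\Big(\sqrt u\,\operatorname{artanh}\sqrt u+\log(1-u)\Big).\tag{11}$$

The function $b$ increases from $1/3$ to $\infty$ on $(0,1)$.

**Corollary 3.** *For $0\le t\le b(\bar u)$,*

$$\mathcal C(t)=s(\sqrt{\bar u})-\frac t4\operatorname{Var}_p(m^2).\tag{12}$$

*For $t>b(\bar u)$, the maximum in (9) is attained by a mixture of $u=0$ and $u=b^{-1}(t)$. The function $\mathcal C$ has its unique minimum at $b(u_*)$. Hence, if $b(u_*)<1$, the optimal temperature in the range $0<T<\gamma$ is*

$$T^*=\gamma\;b\!\left(\frac{\int m^4\,dp}{\int m^2\,dp}\right).\tag{13}$$

The condition $b(u_*)<1$ holds when $\sqrt{u_*}\le0.89$. The corollary has three consequences.

*(i) The ensemble can reach the entropy of the data.* Suppose that $m^2$ takes only the values $0$ and $u_*$. At $T^*$ the cross entropy then equals $\int S\,dp$, which is optimal among all predictors. For example, let $m=0$ or $m=0.8$ with equal probabilities. Then $T^*\approx0.697\,\gamma$ and $\mathrm{CE}\approx0.509$, whereas no single machine goes below $0.523$. Depending on $\gamma$, this optimum is colder or warmer than the Bayes posterior.

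*(ii) There is a transition at $T/\gamma=b(\bar u)$.* Beyond it, a magnetized state coexists with the paramagnet in (9). For weak signals the transition lies at $T=\gamma/3$, well before the spin-glass point $T=\gamma$ of the prior. It comes from the binary entropy: the spherical analogue $\frac12\log(1-u)+tu^2/4$ is concave for all $t\le1$.

*(iii) More data can hurt.* Take $T=1$ and $\gamma\ge3$. For $1\ll K\ll N$, the Bayes predictive beats every single machine by $\operatorname{Var}_p(m^2)/(4\gamma)$ per spin. This advantage is lost as $K\to\infty$ at fixed $N$, so the learning curve is not monotone for large $N$. This is an exactly quantified case of the hypercompression described in [8].

***Perspectives.*** Theorem 1 holds in the whole $(\gamma,T)$ plane, but it is variational, and we have not extracted the full phase diagram from it. Theorem 2 is explicit, but does not cover $T\ge\gamma$, $\gamma\le1$, or $K/T$ of order $N$. In the last regime the transverse couplings begin to be learned, and we expect the advantage of the ensemble to decay there.

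---

# Supplemental Material

## Notations

| Notation | Meaning |
|---|---|
| $N$, $K$, $D$ | Numbers of spins, data points and blocks |
| $\beta^2=T/\gamma$ | Variance parameter of the tempered prior |
| $\theta$ | Total weight of the data, minus the replica number |
| $M$, $\kappa=\theta/M$ | Number and weight of the replica groups |
| $\hat\sigma=\sigma/\sqrt N$, $R=\hat\sigma\cdot\hat\sigma'$ | Normalized configuration and overlap |
| $c$ | A constant independent of $N$ and $K$, changing from line to line |

## A. Gaussian tools and cascades

**Log-concavity.** Let $\nu$ have density proportional to $e^{-F}$ with respect to a Gaussian law of covariance $vI$, with $F$ convex. The Brascamp–Lieb inequality [16] gives

$$\operatorname{Var}_\nu f\le v\,\mathbb E_\nu|\nabla f|^2.\tag{A1}$$

**Interpolation.** Consider $M$ countable sets $I_a$ with summable weights $\nu_i$, and a centered Gaussian field $X_t=\sqrt t\,X^1+\sqrt{1-t}\,X^0$ on their disjoint union, with $X^0,X^1$ independent. Suppose that the field is the sum of independent *outer* and *inner* parts. Let $\mathbb E_{\rm in}$ average over the weights and the inner part, including any random parameters of its covariance. Put

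$$F_t=\kappa\sum_a\mathbb E_{\rm in}\log\sum_{i\in I_a}\nu_ie^{X_t(i)}.$$

Write $\dot{\mathsf C}$ and $\dot{\mathsf C}_{\rm out}$ for the $t$-derivatives of the total and outer covariances. Gaussian integration by parts gives

$$\frac d{dt}\log\mathbb Ee^{-F_t}=\frac\kappa2\sum_a\big[\dot{\mathsf C}(i,i')-\dot{\mathsf C}(i,i)\big]_a+\frac{\kappa^2}2\sum_{a,b}\big[\dot{\mathsf C}_{\rm out}(i,i')\big]_{ab}.\tag{A2}$$

The brackets are probability averages, with the outer disorder tilted by $e^{-F_t}$. In the first, $i,i'$ are Gibbs samples from group $a$ with the same inner disorder. In the second, they come from groups $a$ and $b$ with independent inner disorders. In particular, changing both covariances uniformly by $o(1)$ changes $\log\mathbb Ee^{-F}$ by $o(1)$.

**Cascades.** We use three known facts from [17].

**(F1)** Let $\zeta$ be a step function on $[q,1)$ with increasing values in $(0,1)$. The associated Ruelle cascade has weights $\nu_\alpha$ and overlaps $q_{\alpha\alpha'}\in[q,1]$, with $q_{\alpha\alpha}=1$. The overlap of two samples has distribution function $\zeta$. Let $z_j(\alpha)$ and $y(\alpha)$ be independent centered Gaussian fields with covariances $q_{\alpha\alpha'}-q$ and $q_{\alpha\alpha'}^2-q^2$. Then [17, Sec. 2.3]

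$$\mathbb E\log\sum_\alpha\nu_\alpha\prod_{j=1}^L2\cosh(b_j+\beta z_j(\alpha))=\sum_{j=1}^L\phi_\zeta(q,b_j),$$

$$\mathbb E\log\sum_\alpha\nu_\alpha e^{\beta\sqrt{L/2}\,y(\alpha)}=\frac{L\beta^2}2\int_q^1t\,\zeta(t)\,dt.$$

The function $\phi_\zeta(q,y)$ is 1-Lipschitz in $y$. It is also Lipschitz in $q$ and in $\zeta\in L^1$, uniformly in $y$ [12].

**(F2)** An array $(R_{kk'})$ satisfies the Ghirlanda–Guerra identities if, for all $n\ge2$, $\ell\ge1$ and monomials $f$ in $(R_{kk'})_{k<k'\le n}$,

$$n\,\mathbb E[fR_{1,n+1}^\ell]=\mathbb Ef\;\mathbb ER_{12}^\ell+\sum_{k=2}^n\mathbb E[fR_{1k}^\ell].$$

Cascade overlaps satisfy these identities. If a bounded, weakly exchangeable, positive semidefinite array satisfies them, then $R_{12}\ge0$. Moreover, the law of its off-diagonal part is determined by the law of $R_{12}$ and depends continuously on it ([14] and [17, Secs. 2.4–2.5]).

**(F3)** Let $g_\ell(\sigma)$, $\ell\ge1$, be independent centered Gaussian fields with covariance $R^\ell$. Let the $u_\ell$ be independent and uniform on $[1,2]$. Add $\tau\sum_\ell2^{-\ell}u_\ell g_\ell$ to any deterministic Hamiltonian, with $\tau=\tau_N\to\infty$. Then the absolute error in each Ghirlanda–Guerra identity under $\mathbb E_g\langle\cdot\rangle$ tends to zero on average over $u$ [17, Theorem 3.2].

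The hypothesis of that theorem is that the free energy fluctuates by $o(\tau^2)$, and here it fluctuates by $O(\tau)$. Since the sequence of Hamiltonians is arbitrary, the convergence is uniform over them.

## B. From the marginal likelihood to groups of replicas

Let $H_N(\sigma)=\frac\beta{\sqrt{2N}}\sum_{i,j}g_{ij}\sigma_i\sigma_j$, with independent standard Gaussians $g_{ij}$. Its covariance is $N\beta^2R^2/2$. It realizes $H_J$ under $\rho_0$, up to a constant that cancels in $P_J$. Absorbing the factors $e^{w_kH_N(\xi^k)}$ into a shift of $g$ gives the duality of [1]:

$$\frac1N\log Y=\frac{\operatorname{tr}A^2}{4\beta^2}+\frac1N\log\mathbb EZ_A^{-\theta},\qquad Z_A=\sum_\sigma e^{H_N(\sigma)+\frac12\sigma^\top A\sigma}.\tag{B1}$$

Replacing $A_{ij}$ by $x_i\cdot x_j/N$ changes the right side by $o(1)$, and we do so. The first term then converges to the first term of (6).

Define $Z(h)=\sum_\sigma\exp\big(H_N(\sigma)+\sum_i(h\cdot x_i)\sigma_i\big)$. The following result is proved in Secs. C and D.

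**Proposition 4.** *Fix $h_1,\dots,h_M$, and let $F_N=\kappa\sum_a\log Z(h_a)$ and $\mathcal P^*=\sup_{Q,\zeta}\mathcal P_M(h,Q,\zeta)$. Then*

$$\mathcal P^*\le\liminf\frac1N\log\mathbb Ee^{-F_N}\le\limsup\frac1N\log\mathbb Ee^{-F_N}\le\mathcal P^*+\frac{\beta^2\theta^2}{4M}.$$

**Proof of Theorem 1.** Let $\Psi_M$ be the infimum in (6), and put $f_h=\log Z(h)-N|h|^2/2$. With $\bar x=\frac1N\sum_i\sigma_ix_i$,

$$\tfrac12\sigma^\top A\sigma=N\big(h\cdot\bar x-\tfrac12|h|^2\big)+\tfrac N2|\bar x-h|^2.\tag{B2}$$

Hence $\log Z_A\ge\frac1M\sum_af_{h_a}$ for all $h_1,\dots,h_M$. Proposition 4 gives

$$\limsup\frac1N\log\mathbb EZ_A^{-\theta}\le\Psi_M+\frac{\beta^2\theta^2}{4M}.\tag{B3}$$

For the converse, take a finite $\delta$-net $\mathcal H$ of a centered ball containing all the $x_i$. By (B2),

$$\log Z_A\le\max_{h\in\mathcal H}f_h+N\delta^2/2+\log|\mathcal H|.$$

For a probability vector $\pi$ on $\mathcal H$, write $f_\pi=\sum_h\pi_hf_h$ and $\Lambda(\pi)=\log\mathbb Ee^{-\theta f_\pi}$. Let $\mathbb E_\pi$ be the expectation tilted by $e^{-\theta f_\pi}$.

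Each $f_h$ is convex in $g$. Its gradient $\frac{\beta}{\sqrt{2N}}\langle\sigma\sigma^\top\rangle$ is a positive semidefinite matrix of squared norm at most $N\beta^2/2$. By (A1), both $f_h$ and $f_h-f_\pi$ therefore have variance at most $N\beta^2$ under any of these tilts.

Choose $\pi$ minimizing $\Lambda$. Since $\partial\Lambda/\partial\pi_h=-\theta\,\mathbb E_\pi f_h$, it is supported where $\mathbb E_\pi f_h$ is largest. Thus $\mathbb E_\pi[\max_hf_h-f_\pi]\le|\mathcal H|\beta\sqrt N$, and Jensen's inequality gives

$$\log\mathbb Ee^{-\theta\max_hf_h}\ge\Lambda(\pi)-\theta|\mathcal H|\beta\sqrt N.$$

We now replace $\pi$ by $M$ atoms, following Maurey's sampling argument [18]. Draw $h_1,\dots,h_M$ independently from $\pi$, and add the increments $(\delta_{h_a}-\pi)/M$ to $\pi$ one at a time. All intermediate vectors are probability vectors. Each increment is centered, and the second derivative of $\Lambda$ along it is at most $\kappa^2N\beta^2$. So some $h\in\mathcal H^M$ satisfies

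$$\Lambda\Big(\frac1M\sum_a\delta_{h_a}\Big)\le\Lambda(\pi)+\frac{N\beta^2\theta^2}{2M}.$$

Apply Proposition 4 to the finitely many $h\in\mathcal H^M$, and then let $\delta\to0$. This gives

$$\liminf\frac1N\log\mathbb EZ_A^{-\theta}\ge\Psi_M-\frac{\beta^2\theta^2}{2M}.$$

This bound and (B3) hold for every $M$. Hence the limit exists and satisfies (7). ∎

**Proof of (8).** Condition on the profiles. For fixed $K$, the empirical laws converge in probability by the law of large numbers.

For $K\to\infty$, let $C_N=\int mm^\top dp$, with $m$ viewed in $\mathbb R^N$. The expected squared Frobenius distance from $\frac1K\sum_k\xi^k\xi^{k\top}$ to $C_N$ is at most $N^2/K+N$, so the data have the stated limit in probability.

Finally, $-\theta(\log2+\beta^2/4)\le\frac1N\log Y\le0$ by Jensen's inequality. Bounded convergence gives (8). ∎

**One group is not enough.** Fix $\beta$ and $K$, and let $\theta$ grow. Let $c_1\ge c_2\ge\cdots$ be the limiting eigenvalues of $A/(\beta^2\theta)$, which sum to one.

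In $\mathcal P_1$, choose $Q=c_1$ and $\zeta\equiv1$, so that $U(y)\le|y|+c$. Shifting $z$ by $-h\cdot x/\beta$ and using Jensen's inequality bounds the integrand in (5) below by $-(h\cdot x)^2/(2\beta^2c_1)-c\theta$. Since $\int(h\cdot x)^2d\lambda\le\beta^2\theta c_1|h|^2$,

$$\Phi_1\ge\frac{\beta^2\theta^2}4\sum_{k\ge2}c_k^2-c\theta,$$

with $c$ depending only on $\beta$. This is positive for large $\theta$ whenever $c_2>0$.

## C. Lower bound by interpolation

Fix $Q$. By continuity, we may take each $\zeta_a$ to be a step function on $[Q_{aa},1)$ as in (F1). When $Q_{aa}=1$ the cascade is a single point.

Group $a$ is indexed by pairs $(\sigma,\alpha)$, with weights $\nu^a_\alpha\exp\sum_i(h_a\cdot x_i)\sigma_i$. Let $z_i\sim\mathcal N(0,Q)$, $i\le N$, and $y\sim\mathcal N(0,(Q_{ab}^2))$ be independent. Use the field

$$\sqrt t\Big[H_N(\sigma)+\beta\sqrt{N/2}\,\big(y_a+y^a(\alpha)\big)\Big]+\sqrt{1-t}\;\beta\sum_i\big(z_{i,a}+z_i^a(\alpha)\big)\sigma_i .$$

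The cascade fields $y^a(\alpha)$ and $z_i^a(\alpha)$ are inner, and the other Gaussians are outer.

Within a group, $\dot{\mathsf C}=\frac{N\beta^2}2(R-q_{\alpha\alpha'})^2$, which vanishes on the diagonal. For any groups $a,b$, we have $\dot{\mathsf C}_{\rm out}=\frac{N\beta^2}2(R-Q_{ab})^2$. Hence (A2) is nonnegative.

By (F1), the value of $\log\mathbb Ee^{-F_t}$ at $t=1$ is

$$\log\mathbb Ee^{-F_N}+\frac{N\beta^2\kappa^2}4\operatorname{tr}Q^2-\frac{N\beta^2\kappa}2\sum_a\int_{Q_{aa}}^1t\,\zeta_a(t)\,dt .$$

Its value at $t=0$ is

$$\sum_i\log\mathbb E_z\exp\Big(-\kappa\sum_a\phi_{\zeta_a}(Q_{aa},h_a\cdot x_i+\beta z_a)\Big).$$

Dividing by $N$ gives the lower bound of Proposition 4. ∎

## D. Upper bound by the cavity method

### Reduction to a cavity estimate

Both $\frac1N\log\mathbb Ee^{-F_N}$ and $\mathcal P^*$ are Lipschitz in the law of the $x_i$ for the distance $W_1$. For the former, match the sites by a permutation. We may therefore assume that $(x_i)$ is a fixed periodic sequence, of period $L$.

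Put $\tau=N^{1/8}$, take a standard Gaussian vector $g_0\in\mathbb R^N$, and define

$$V(\sigma)=\tau^2g_0\cdot\hat\sigma+\tau\sum_{\ell\ge1}2^{-\ell}u_\ell g_\ell(\sigma).$$

Write $\omega=(g_0,u)$, and let $\mathbb E_g$ average over $(g_\ell)_{\ell\ge1}$. Add $V$ to the Hamiltonian of each $Z(h_a)$ as *inner* disorder, so that its law is never tilted. Call the result $\tilde F_N$.

Jensen's inequality gives $0\le\tilde F_N-F_N\le c\sqrt N$. It is therefore enough to bound the increments of $\log\mathbb Ee^{-\tilde F_N}$ from $N$ to $N+L$.

Write a configuration of size $N+L$ as $(\sigma,\varepsilon)$. Let $H'$ have the law of $\sqrt{N/(N+L)}\,H_N$. Let $z_j\in\mathbb R^N$ and $y\in\mathbb R^{N\times N}$ be independent standard Gaussians. The substitutions

$$H_{N+L}\to H'(\sigma)+\beta\sum_{j\le L}\varepsilon_j\,z_j\cdot\hat\sigma,\qquad H_N\to H'(\sigma)+\beta\sqrt{L/2}\,\hat\sigma^\top y\hat\sigma,\qquad V_{N+L}\to V_N$$

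change the covariances uniformly by $O(N^{-1/2})$. By (A2) they cost $o(1)$.

Given $H'$, let $\mu_a$ be the Gibbs measure of $H'(\sigma)+\sum_i(h_a\cdot x_i)\sigma_i$. Let $\langle\cdot\rangle$ denote the average under the measure proportional to $\mu_ae^V$. Let $\mathbf E$ average over $V$ and over a uniformly chosen $a$. Define

$$X=\theta\,\mathbf E\log\langle W\rangle,\qquad W=\prod_{j\le L}2\cosh(h_a\cdot x_j+\beta z_j\cdot\hat\sigma),$$

$$X'=\theta\,\mathbf E\log\langle W'\rangle,\qquad W'=\exp\big(\beta\sqrt{L/2}\,\hat\sigma^\top y\hat\sigma\big).$$

After the substitutions, $\tilde F_{N+L}=F'+X$ and $\tilde F_N=F'+X'$, with the same function $F'$ of $H'$. So the upper bound of Proposition 4 follows from the next lemma.

**Lemma 5.** *Uniformly over probability measures $\mu_1,\dots,\mu_M$ of full support,*

$$\log\mathbb E_ze^{-X}-\log\mathbb E_ye^{-X'}\le L\Big(\mathcal P^*+\frac{\beta^2\theta^2}{4M}\Big)+o(1).$$

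Throughout the proof, each fixed positive or negative Gaussian moment of $W$ and $W'$ is uniformly bounded. By Jensen's inequality, the same holds for their Gibbs averages.

### Step 1: the label $\omega$ fixes the macroscopic projections

The matrix $\Sigma=\mathbf E\langle\hat\sigma\hat\sigma^\top\rangle$ has trace one and depends only on the $\mu_a$. Let $\Pi$ project on its eigenvalues larger than $\tau^{-1/4}$. Then

$$\operatorname{rank}\Pi\le\tau^{1/4},\qquad\operatorname{tr}(\Pi^\perp\Sigma)^2\le\tau^{-1/4}.$$

Define $v(a,\omega)=\mathbb E_g\langle\Pi\hat\sigma\rangle$. We claim that

$$\mathbf E\langle|\Pi\hat\sigma-v|\rangle\le c\tau^{-1/4}.\tag{D1}$$

Fix a unit vector $e$, and view $\psi=\tau^{-2}\log\sum_\sigma\mu_a(\sigma)e^{V(\sigma)}$ as a function of the standard Gaussian $t=g_0\cdot e$. It is convex, and $\psi'=\langle e\cdot\hat\sigma\rangle\in[-1,1]$. Moreover, $\psi''$ is $\tau^2$ times the thermal variance of $e\cdot\hat\sigma$. Since $\int\psi''dt\le2$, this variance has mean at most $\tau^{-2}$.

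Let $\bar\psi=\mathbb E_g\psi$. Gaussian concentration gives $\mathbb E_g|\psi-\bar\psi|\le c/\tau$. By convexity,

$$|\psi'-\bar\psi'|(t)\le\bar\psi'(t+\delta)-\bar\psi'(t-\delta)+\frac1\delta\sum_{t'\in\{t,\,t\pm\delta\}}|\psi-\bar\psi|(t').$$

The right side has mean at most $c\delta+c/(\tau\delta)$. Taking $\delta=\tau^{-1/2}$ and summing over an orthonormal basis of the range of $\Pi$ proves (D1).

### Step 2: the other directions average out

We have $\nabla_{z_j}X=\theta\,\mathbf E\langle\Xi\,\hat\sigma\rangle$, where $|\Xi|\le\beta W/\langle W\rangle$. Expand the squared norm using two independent copies of $(a,V,\sigma)$. The Cauchy–Schwarz inequality then gives

$$|\Pi^\perp\nabla_{z_j}X|^2\le\theta^2\,\mathbf E\langle\Xi^2\rangle\,\big(\operatorname{tr}(\Pi^\perp\Sigma)^2\big)^{1/2}.$$

The same argument bounds $\nabla_yX'-\Pi(\nabla_yX')\Pi$, because $|R^2-(\Pi\hat\sigma\cdot\hat\sigma')^2|\le2|\Pi^\perp\hat\sigma\cdot\hat\sigma'|$. The Gaussian Poincaré inequality yields

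$$X-\mathbb E[X\mid\Pi z]\to0,\qquad X'-\mathbb E[X'\mid\Pi y\Pi]\to0\qquad\text{in }L^2.$$

In these conditional expectations, replace $z_j\cdot\Pi\hat\sigma$ by $z_j\cdot v$, and $(\Pi\hat\sigma)^\top y(\Pi\hat\sigma)$ by $v^\top yv$. The $L^1$ error tends to zero, by (D1), Hölder's inequality and

$$|\log r-\log r'|\le|r-r'|\,(1/r+1/r').\tag{D2}$$

Thus, up to $o(1)$ in $L^1$,

$$X=\theta\,\mathbf E\,\Gamma\big((h_a\cdot x_j+\beta z_j\cdot v)_{j\le L}\big),\qquad X'=\theta\,\mathbf E\big[\beta\sqrt{L/2}\,v^\top yv+\Gamma'\big].$$

Here, for each $(a,\omega)$, and with independent copies $\tilde z,\tilde y$ of $z,y$,

$$\Gamma(b)=\mathbb E_{g,\tilde z}\log\Big\langle\prod_j2\cosh(b_j+\beta\tilde z_j\cdot\Pi^\perp\hat\sigma)\Big\rangle,\qquad\Gamma'=\mathbb E_{g,\tilde y}\log\Big\langle e^{\beta\sqrt{L/2}\,\hat\sigma^\top(\tilde y-\Pi\tilde y\Pi)\hat\sigma}\Big\rangle.$$

### Step 3: each label carries a cascade

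For each $(a,\omega)$, put $\zeta(t)=\mathbb E_g\langle\mathbf 1(R\le t)\rangle$. We claim that, in probability over $(a,\omega)$ and locally uniformly in $b$,

$$\Gamma(b)-\sum_j\phi_\zeta(|v|^2,b_j)\to0,\qquad\Gamma'-\frac{L\beta^2}2\int_{|v|^2}^1t\,\zeta(t)\,dt\to0.\tag{D3}$$

By (D1) and (F3), it suffices to prove this along any sequence of measures and labels for which $\mathbb E_g\langle|\Pi\hat\sigma-v|\rangle$ and all the Ghirlanda–Guerra errors tend to zero. Pass to a subsequence along which $|v|^2\to q$ and the overlap array converges in law to $(R_{kk'})$.

The covariance arrays of the fields in $\Gamma$ and $\Gamma'$ converge to $(R_{kk'}-q)$ and $(R_{kk'}^2-q^2)$, diagonals included. In particular, $(R_{kk'}-q)$ is positive semidefinite and satisfies the identities. By (F2), $R_{12}\ge q$, and $(R_{kk'})$ is a limit in law of cascade arrays on $[q,1]$.

Replace the Gibbs averages in $\Gamma,\Gamma'$ by empirical averages over $n$ replicas. By (D2) this costs at most $c/\sqrt n$, both for our measures and for cascades. The resulting quantities are expectations of continuous functions of the $n\times n$ covariance arrays. Formula (F1) therefore passes to the limit, which proves (D3) for fixed $b$.

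The differences in (D3) are uniformly bounded and uniformly Lipschitz in $b$. This gives local uniformity, and allows us to integrate. Up to $o(1)$ in $L^1$,

$$X=\theta\sum_j\mathbf E\,\phi_\zeta(|v|^2,h_a\cdot x_j+\beta z_j\cdot v),\qquad X'=\theta\,\mathbf E\Big[\beta\sqrt{L/2}\,v^\top yv+\frac{L\beta^2}2\int_{|v|^2}^1t\,\zeta(t)\,dt\Big].$$

### Step 4: one label per group

The variables $X,X'$ and their approximations are Lipschitz functions of standard Gaussians, with bounded means and bounded Lipschitz constants. Their exponentials are thus uniformly integrable, and have means bounded away from zero. Hence the left side of Lemma 5, divided by $L$, equals

$$\int\lambda(dx)\log\mathbb E_z\exp\big(-\theta\,\mathbf E\,U_{|v|^2,\zeta}(h_a\cdot x+\beta z\cdot v)\big)-\frac{\beta^2\theta^2}4\big\|\mathbf E\,vv^\top\big\|_F^2+o(1),\tag{D4}$$

where $z$ is a standard Gaussian vector in $\mathbb R^N$.

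Draw independent labels $\omega_1,\dots,\omega_M$. Set $v_a=v(a,\omega_a)$, $\zeta_a=\zeta(a,\omega_a)$ and $Q_{ab}=v_a\cdot v_b$. The map $f\mapsto\log\mathbb E_ze^{-f(z)}$ is convex, so the first term of (D4) is at most the mean of the first term of (5). By independence of the labels,

$$\mathbb E\,\kappa^2\operatorname{tr}Q^2=\theta^2\,\mathbb E\Big\|\frac1M\sum_av_av_a^\top\Big\|_F^2\le\theta^2\Big(\big\|\mathbf E\,vv^\top\big\|_F^2+\frac1M\Big).$$

Thus (D4) is at most $\mathbb E\,\mathcal P_M(h,Q,\zeta)+\beta^2\theta^2/(4M)+o(1)$. This proves Lemma 5 and Proposition 4. ∎

## E. A TAP inequality for the posterior

Sections E and F do not use Theorem 1. From now on $\beta<1$.

Couplings are symmetric matrices with zero diagonal. We write $(J,B)=\sum_{i<j}J_{ij}B_{ij}$ and $\|J\|^2=(J,J)$, so that $H_J(m)=(J,mm^\top)$ for any $m\in\mathbb R^N$. For $m\in[-1,1]^N$, put

$$q_N(m)=\frac{|m|^2}N,\qquad\mathcal S_N(m)=\frac1N\sum_is(m_i)+\frac{\beta^2}4(1-q_N(m))^2.$$

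Let $\xi=m+\eta$ have independent spins with means $m_i$. Hoeffding's lemma gives $\mathbb Ee^{t\eta\cdot\sigma}\le e^{Nt^2/2}$. Integrating over a Gaussian $t$ gives

$$\mathbb E\exp\frac{a(\eta\cdot\sigma)^2}{2N}\le(1-a)^{-1/2},\qquad0\le a<1.\tag{E1}$$

**Lemma 6.** *Let $\nu\propto\rho_0\prod_kP_J(\xi^k)^{w_k}$, for arbitrary fixed data of total weight $w$. Put $\bar J=\mathbb E_\nu J$, $\bar f=\frac1N\mathbb E_\nu\log Z$ and $\epsilon_N=c(1+w)/N$, for a suitable $c=c(\beta)$. For every $m\in[-1,1]^N$,*

$$\frac1N\mathbb E_\eta\log\mathbb E_\nu P_J(m+\eta)\ge\frac{H_{\bar J}(m)}N-\bar f+\frac{\beta^2}4(1-q_N(m))^2-\epsilon_N,\tag{E2}$$

$$G(m):=\bar f-\frac{H_{\bar J}(m)}N-\mathcal S_N(m)+\epsilon_N\ge0.\tag{E3}$$

*Proof.* Let $\Delta_{ij}=\beta^2\eta_i\eta_j/N$. Shifting the integration variable by $\Delta$ and applying Jensen's inequality gives

$$\log\mathbb E_\nu P_J(\xi)\ge\mathbb E_\nu\Big[\log\frac{\nu(J+\Delta)}{\nu(J)}+\log P_{J+\Delta}(\xi)\Big].$$

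Now average over $\eta$. Since $\mathbb E\Delta=0$, the terms $(J,\Delta)$ and $H_\Delta(\xi^k)$ vanish. The term $H_J(\xi)$ becomes $H_J(m)$. The quadratic cost in the prior combines with $H_\Delta(\xi)$ to give

$$\mathbb E\Big[H_\Delta(\xi)-\frac N{2\beta^2}\|\Delta\|^2\Big]=\frac{\beta^2}{2N}\sum_{i<j}(1-m_i^2)(1-m_j^2)\ge\frac{N\beta^2}4(1-q_N)^2-\frac{\beta^2}4.$$

What remains is $-\log Z(J)-(w+1)\log[Z(J+\Delta)/Z(J)]$. By Jensen's inequality and (E1), the last logarithm has mean at most $-\frac12\log(1-\beta^2)$. This proves (E2).

Since $\mathbb E_\nu P_J$ is a probability law, the left side of (E2) is at most $-\frac1N\sum_is(m_i)$. This gives (E3). ∎

## F. Test cross entropy at large replica number

Put $\mathcal S=S+\frac{\beta^2}4(1-q)^2$ on $[-1,1]^D$. Let $\mathcal S^*$ be the maximum of $\int\mathcal S\,d\pi$ under the constraint in (9). That constraint fixes $\int q\,d\pi$, so

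$$\mathcal C(\beta^2)=\mathcal S^*-\frac{\beta^2}4\int(1-q)^2dp.\tag{F4}$$

### Step 1: the optimal mixture

By Carathéodory's theorem there is a finitely supported maximizer $\sum_j\pi_j\delta_{m_j}$, with $\pi_j>0$.

Its atoms lie in the open cube. Indeed, suppose that an atom has a coordinate $\pm1$. Multiply all atoms by $1-\epsilon$. Restore the constraint by mixing in, with weight $O(\epsilon)$, a dilation of $p$ by a fixed factor larger than one that stays in the cube. The entropy gains a positive multiple of $\epsilon\log(1/\epsilon)$, and all losses are $O(\epsilon)$. This contradicts optimality.

Choose $c_0>0$ with $|m_j|_\infty\le1-2c_0$ for all $j$. Expanding $G(m_j\pm\delta)\ge0$ shows that, whenever $|\delta|_\infty\le c_0$,

$$\Big|\frac{\delta^\top\bar Jm_j}N+\nabla\mathcal S_N(m_j)\cdot\delta\Big|\le G(m_j)-\frac{H_{\bar J}(\delta)}N+\frac{c|\delta|^2}N.\tag{F5}$$

The coordinates of $\nabla\mathcal S_N(m_j)$ are $O(1/N)$.

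Every $m$ in the support of $p$ lies in the range of $C=\sum_j\pi_jm_jm_j^\top$. Hence

$$m=\sum_j\pi_j\,a_j(m)\,m_j,\qquad a_j(m)=m_j^\top C^+m,\tag{F6}$$

where $C^+$ is the pseudo-inverse and the bounded coefficients $a_j$ are computed in $\mathbb R^D$.

### Step 2: a trial posterior

In Steps 2 and 3, $\nu$ is either the posterior $\rho$ or the updated posterior $\rho'\propto\rho\,P_J(\xi')$. In both cases the data $\xi^k=m^k+\eta^k$ are independent and identically distributed. The total weight satisfies $1\ll w\ll N$, and the numbers $\beta^2w_k\in\{1/\gamma,\beta^2\}$ stay bounded below one. Define

$$A^\eta=\frac{\beta^2}N\sum_kw_k\,\eta^k\eta^{k\top},\qquad\hat C=\frac1w\sum_kw_k\big(\xi^k\xi^{k\top}-\eta^k\eta^{k\top}\big).$$

Then $\mathbb E\hat C=C_N$, where $C_N=\int mm^\top dp$ in $\mathbb R^{N\times N}$. Independence of the noise coordinates gives $\mathbb E(A^\eta,\hat C)=0$.

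Let $\rho_\eta$ be $\rho_0$ translated by the off-diagonal part of $A^\eta$. By the Gibbs variational principle, $\nu$ minimizes

$$\nu_1\mapsto\mathbb E_{\nu_1}\big[\log Z-(J,\hat C)\big]+\frac1w\mathrm{KL}(\nu_1\,|\,\rho_\eta).\tag{F7}$$

Fix $\epsilon\in(0,1)$. By the minimax theorem there is a symmetric $D\times D$ matrix $B$ such that

$$\max_m\big[\mathcal S(m)+\tfrac12m^\top Bm\big]-\tfrac12\operatorname{tr}BC\le\mathcal S^*+\epsilon.$$

Let $\mu(\sigma)$ be the vector of block magnetizations. Choose block-constant couplings $B_N$ with $H_{B_N}(\sigma)=\frac N2\mu^\top B\mu+O(1)$. They satisfy $\|B_N\|=O(1)$.

Let $\mathcal L$ be spanned by the off-diagonal parts of the matrices $my^\top+ym^\top$, with $m$ block-constant and $y\in\mathbb R^N$. Its dimension is at most $DN$. We take for $\nu_1$ the Gaussian law with mean $A^\eta+B_N$, variance $\epsilon\beta^2/N$ on $\mathcal L$, and variance $\beta^2/N$ on $\mathcal L^\perp$. Then $\mathrm{KL}(\nu_1|\rho_\eta)=O_\epsilon(N)$.

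The off-diagonal part of $\sigma\sigma^\top-(\sigma-\mu)(\sigma-\mu)^\top$ lies in $\mathcal L$. Therefore

$$\operatorname{Var}_{\nu_1}H_J(\sigma)\le\frac{N\beta^2}2\big[(1-q_N(\mu))^2+\epsilon\big].$$

By (E1), $\mathbb Ee^{H_{A^\eta}(\sigma)}\le e^{cw}=e^{o(N)}$. There are polynomially many values of $\mu$, and each is taken by at most $e^{NS(\mu)+o(N)}$ configurations. Jensen's inequality, applied over both $J$ and the data, gives

$$\frac1N\mathbb E\,\mathbb E_{\nu_1}\log Z\le\max_m\big[\mathcal S(m)+\tfrac12m^\top Bm\big]+\epsilon+o(1).$$

Also $\frac1N\mathbb E\,\mathbb E_{\nu_1}(J,\hat C)=\frac12\operatorname{tr}BC+o(1)$. Compare $\nu$ with $\nu_1$ in (F7), drop the nonnegative relative entropy of $\nu$, and use $w\to\infty$. Since $\epsilon$ is arbitrary,

$$\mathbb E\big[\bar f-(\bar J,\hat C)/N\big]\le\mathcal S^*+o(1).\tag{F8}$$

### Step 3: the TAP inequality is saturated

We have

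$$\frac N{2\beta^2}\|\bar J\|^2\le\mathrm{KL}(\nu|\rho_0)\le-\log Y\le cwN,$$

so $\|\bar J\|\le c\sqrt w$.

By (F6), $\hat C-C_N=\sum_j\pi_j(m_j\delta_j^\top+\delta_jm_j^\top)$, where $\delta_j$ is the vector

$$\frac1w\sum_kw_k\,a_j(m^k)\big(\eta^k+m^k/2\big)$$

minus its mean. The coordinates of $\delta_j$ have second moments at most $c/w$ and fourth moments at most $c/w^2$.

Write $\delta_j=\delta_j'+\delta_j''$, where $\delta_j'$ keeps the coordinates of modulus at most $c_0/2$. Then $\mathbb E|\delta_j''|^2\le cN/w^2$, and so $\frac1N\mathbb E|\delta_j''^\top\bar Jm_j|\le c/\sqrt w$.

Apply (F5) with $\delta=2\delta_j'$, using $|H_{\bar J}(\delta)|\le\|\bar J\|\,|\delta|^2$. Together with the preceding bound, this gives

$$\frac1N\mathbb E|\delta_j^\top\bar Jm_j|\le\frac12\mathbb EG(m_j)+\frac c{\sqrt w}.$$

Since $(\bar J,\hat C-C_N)=\sum_j\pi_j\delta_j^\top\bar Jm_j$, inequality (F8) yields

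$$\sum_j\pi_j\,\mathbb EG(m_j)=\mathbb E\Big[\bar f-\frac{(\bar J,C_N)}N\Big]-\mathcal S^*+o(1)\le\frac12\sum_j\pi_j\,\mathbb EG(m_j)+o(1).$$

As $G\ge0$, we conclude for both posteriors that

$$\mathbb EG(m_j)\to0\ \text{ for all }j,\qquad\mathbb E\big[\bar f-(\bar J,C_N)/N\big]\to\mathcal S^*.\tag{F9}$$

Now take $\nu=\rho$, and integrate (E2) over $m\sim p$ and over the data. By (F9) and (F4), $\limsup\mathrm{CE}\le\mathcal C(\beta^2)$.

### Step 4: the matching lower bound

Write $\xi'=m'+\eta'$. Let $\bar J$ refer to $\rho$, and let $\bar J'$, $\bar f'$, $G'$ refer to $\rho'$. Since $d\rho'/d\rho=P_J(\xi')/\mathrm{PP}(\xi')$,

$$\log\mathrm{PP}(\xi')=\big[H_{\bar J'}(m')-N\bar f'\big]+\eta'^\top\bar J'm'+\big[H_{\bar J'}(\eta')-\mathrm{KL}(\rho'|\rho)\big].\tag{F10}$$

We estimate the three terms in turn.

*First term.* By (E3) and $\bar f'\ge0$, we have $-H_{\bar J'}(m_l)/N\le G'(m_l)+c$. Apply (F5) with $\delta=tm_l$, divide by $t$, and use (F9). Letting $N\to\infty$ and then $t\to0$ shows that $m_l^\top\bar J'm_j/N$ is within $o(1)$ in $L^1$ of the deterministic number $-\nabla\mathcal S_N(m_j)\cdot m_l$.

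By (F6), it follows that $\mathbb EH_{\bar J'}(m')=\mathbb E(\bar J',C_N)+o(N)$, although $\bar J'$ depends on $m'$. By (F9), the first term has mean $-N\mathcal S^*+o(N)$.

*Second term.* Along the path $\rho_t\propto\rho\,P_J(\xi')^t$, the derivative of the mean of $J$ is its covariance with $\log P_J(\xi')$. The gradient of $\log P_J(\xi')$ has norm at most $2N$. So (A1) and the Cauchy–Schwarz inequality give $\|\bar J'-\bar J\|\le2\beta^2$.

Since $\bar J$ is independent of the test point, $\mathbb EH_{\bar J}(\eta')=0$. Hence $|\mathbb EH_{\bar J'}(\eta')|\le cN$. Apply (F5) with $\delta=t\eta'$ and take expectations:

$$\frac1N\mathbb E|\eta'^\top\bar J'm_j|\le\frac{\mathbb EG'(m_j)}t+ct+\frac c{\sqrt N}.$$

By (F9) and (F6), the second term has mean $o(N)$.

*Third term.* Applying (A1) to all linear tilts of $\rho$ gives $\log\mathbb E_\rho e^{(J-\bar J,B)}\le\beta^2\|B\|^2/(2N)$ for every $B$. The entropy inequality with $B=\eta'\eta'^\top$ then gives

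$$H_{\bar J'}(\eta')-\mathrm{KL}(\rho'|\rho)\le H_{\bar J}(\eta')+\frac{\beta^2}{2N}\sum_{i<j}\eta_i'^2\eta_j'^2.$$

The right side has mean $\frac{N\beta^2}4\int(1-q)^2dp+o(N)$.

Inserting the three estimates in (F10) and using (F4) gives $\liminf\mathrm{CE}\ge\mathcal C(\beta^2)$. This proves Theorem 2. ∎

## G. Single machines and the optimal temperature

**Lower bounds.** For every $J$ and $m$, the Gibbs variational principle gives $\log Z(J)\ge H_J(m)+\sum_is(m_i)$. Integrate this against a maximizer $\pi$ of (9) at $t=0$. The moment constraint gives $\int H_J\,d\pi=\mathbb E_{\xi'}H_J(\xi')$, and (10) follows.

For an arbitrary predictor, the cross entropy is at least the entropy of $\xi'$ given its profile. Per spin, this is $\int S\,dp+o(1)$.

**Proof of Corollary 3.** Put

$$g_t(u)=s(\sqrt u)+\frac{tu^2}4=\log2-\sum_{k\ge1}\frac{u^k}{2k(2k-1)}+\frac{tu^2}4.$$

Then $\mathcal C(t)=\hat g_t(\bar u)-t\bar uu_*/4$, where $\hat g_t$ is the concave envelope of $g_t$ on $[0,1]$.

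The chord slope $(g_t(u)-g_t(0))/u$ has derivative $(t-b(u))/4$, where

$$b(u)=\sum_{k\ge2}\frac{2(k-1)}{k(2k-1)}\,u^{k-2}$$

is the function (11). Let $u_t=b^{-1}(t)$ for $t>1/3$, and $u_t=0$ otherwise.

If $u_t>0$, the chord from $0$ to $u_t$ has maximal slope. Its line lies above $g_t$ and touches it at $u_t$, so $g_t''(u_t)\le0$. If $u_t=0$, then $g_t''(0)=t/2-1/6\le0$. Since $g_t''$ is decreasing, $g_t$ is concave on $[u_t,1]$ in both cases. Thus $\hat g_t$ is the chord on $[0,u_t]$ and equals $g_t$ on $[u_t,1]$.

This gives (12) and the maximizing mixture. Differentiating in $t$ gives

$$\mathcal C'(t)=\frac{\bar u}4\big(\max(u_t,\bar u)-u_*\big).$$

Since $u_*>\bar u$, this changes sign exactly once, at $t=b(u_*)$. ∎

If $m^2$ takes only the values $0$ and $u_*$, then $p$ itself is a maximizer at $t=b(u_*)$. This gives consequence (i).

For consequence (iii), fix $N$. The data law has full support, so the expected log-likelihood has a unique maximizer $J^*$. The Bayes posterior concentrates on $J^*$ as $K\to\infty$ [19]. By Fatou's lemma, $\liminf_{K\to\infty}\mathrm{CE}$ is at least the cross entropy of $P_{J^*}$, which obeys (10). Comparison with (12) gives the claim.

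## References

[1] T. Tulinski, J. Fernandez-de-Cossio-Diaz, S. Cocco and R. Monasson, *Replica theory of spherical Boltzmann machine ensembles*, arXiv:2604.17936.

[2] T. Tulinski, S. Cocco, R. Monasson and J. Fernandez-de-Cossio-Diaz, *Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models*, arXiv:2605.09031.

[3] H.-B. Chen and V. Issa, *Parisi formula and large deviations for mean-field spin glasses with Mattis interactions*, arXiv:2603.12033.

[4] M. Talagrand, J. Stat. Phys. **126**, 837 (2007).

[5] H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, *One-sided large deviations for the ground-state energy of spin glasses*, arXiv:2603.06368.

[6] V. Dotsenko, S. Franz and M. Mézard, J. Phys. A **27**, 2351 (1994).

[7] W.-K. Chen, *A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses*, arXiv:2311.08351.

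[8] P. Grünwald and T. van Ommen, *Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it*, arXiv:1412.3730.

[9] A. R. Masegosa, *Learning under model misspecification: applications to variational and ensemble methods*, arXiv:1912.08335.

[10] Y. McLatchie, E. Fong, D. T. Frazier and J. Knoblauch, *Predictive performance of power posteriors*, arXiv:2408.08806.

[11] V. Dotsenko and M. Mézard, J. Phys. A **30**, 3363 (1997).

[12] F. Guerra, Commun. Math. Phys. **233**, 1 (2003).

[13] M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68**, 214403 (2003).

[14] D. Panchenko, Ann. of Math. **177**, 383 (2013).

[15] D. J. Thouless, P. W. Anderson and R. G. Palmer, Philos. Mag. **35**, 593 (1977).

[16] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[17] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).

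[18] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–81).

[19] R. H. Berk, Ann. Math. Statist. **37**, 51 (1966).
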